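# Minimax rank reduction in sparse multivariate regression with stationary linear-process predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Chan studied joint rank determination and variable selection for stationary time series of fixed dimension. We determine the cost of serial dependence in high dimensions when no mixing rate, stability margin, spectral bound or condition number is available. The predictors may be any centered stationary Gaussian process, or any stationary linear process with independent sub-Gaussian innovations of bounded density. The errors are conditionally sub-Gaussian with a known bound $\sigma$ and may feed back into the predictors.

Suppose that $s$ of the $p$ predictors and $\ell$ of the $q$ responses are active. We show that the rank is recovered once the smallest nonzero squared singular value of the signal exceeds a constant multiple of $\sigma^2\phi$, where $\phi=s^2+s\log(ep)+\ell\log(eq)$. The squared spectral prediction error is of the same order. Given a presample and bounds on the model size, the squared Frobenius error at rank $r$ is of order $\sigma^2\{r(s^2+\ell)+\phi\}$. All three rates are minimax up to constants when $\ell\le q^{1/3}$ and $\phi$ is at most the sample size. The estimators use exhaustive search. The main tool is a Turán-type extrapolation inequality for stationary processes.

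**Keywords:** Minimax rate; rank selection; self-normalized martingale; sparsity; Turán inequality; vector autoregressive model

## 1. Introduction

Sparse reduced-rank regression links a few responses to a few predictors through a few latent variables. Chen and Chan (2016) studied it for stationary ergodic time series, with an application to vector autoregressive (VAR) models. They kept the dimensions fixed and listed the high-dimensional theory as an open problem. An attractive feature of their setting is that nobody has to say how quickly the series forgets its past. We ask whether this feature survives in high dimensions, and at what price.

For a fixed design, the benchmark for the squared Frobenius error is $r(s+\ell)+s\log(ep/s)+\ell\log(eq/\ell)$ (Ma et al. 2020). The rank can be found by thresholding singular values (Bunea et al. 2011). High-dimensional results for time series typically involve spectral stability measures (Basu and Michailidis 2015; Basu et al. 2019) or mixing coefficients (Wong et al. 2020). These deteriorate without limit as the process becomes more persistent.

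Self-normalized martingale bounds avoid mixing (de la Peña et al. 2009; Abbasi-Yadkori et al. 2011; Simchowitz et al. 2018), but contain a log-determinant that depends on the process. Chen et al. (2026) showed that no nontrivial scale-invariant bound exists for arbitrary predictable designs with two or more columns. They obtained a positive result when the conditional laws of the predictors have bounded densities with respect to one fixed measure. That condition is not uniform over persistent autoregressions. It is also known that trending regressors are costly, and that squared multiplicities of unit roots enter accumulated prediction errors (Wei 1987; Ploberger and Phillips 2003).

Here we treat all stationary linear processes with independent sub-Gaussian innovations of bounded density. We show that the squared projection of a conditionally sub-Gaussian error series on any $k$ predictors is $O(k^2+u)$ with probability $1-e^{-u}$. The constant does not depend on the sample size or the autocovariances.

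The additive form is what matters for selection, because a search over subsets takes $u$ of order $s\log p$. It shows that persistence and selection do not compound. Dependence replaces the parameter count $s$ by $s^2$ and leaves the cost of the search unchanged. In particular, dependence costs nothing in the order of the rank threshold when $s=O(\log p)$. In the range stated in the abstract, we also show that no procedure can improve any term.

## 2. Sparse reduced-rank setup with stationary predictors

Let $y_t=C^\top x_t+e_t$ for $t\in\mathbb Z$, with $x_t\in\mathbb R^p$ and $y_t\in\mathbb R^q$. Stacking $t=1,\dots,n$ gives
$$Y=XC+E. \tag{1}$$
The matrix $C$ has rank $r^*$, at most $s$ nonzero rows and at most $\ell$ nonzero columns.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $d_i(\cdot)$ for the $i$th largest singular value. A subscript $J$ or $I$ selects columns of a matrix or entries of a vector. The orthogonal projector onto the column space of $X_J$ is $P_J$. We use two conditions.

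**C1.** The covariance $\operatorname{Cov}(x_t,x_{t'})$ depends only on $t-t'$. Moreover, $x_t=\sum_i a_{t,i}\varepsilon_i$ in mean square, with deterministic $a_{t,i}\in\mathbb R^p$. The $\varepsilon_i$ are independent with mean zero and variance one. For some $K\ge1$, their densities are bounded by $K$, and $\mathbb Ee^{\lambda\varepsilon_i}\le e^{K^2\lambda^2/2}$ for all $\lambda$.

**C2.** For some filtration $(\mathcal F_t)_{t\in\mathbb Z}$, the vector $x_t$ is $\mathcal F_{t-1}$-measurable, $e_t$ is $\mathcal F_t$-measurable, and $\mathbb E(e^{v^\top e_t}\mid\mathcal F_{t-1})\le e^{\sigma^2\|v\|^2/2}$ for all $v$.

Every centered stationary Gaussian process satisfies C1 with $K=1$. Lag vectors of any stationary VARMA process driven by such $\varepsilon_i$ also satisfy it. Singular covariances are allowed. The constants $c,c_0,c_1$ depend only on $K$, and $c$ may change from line to line.

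## 3. A uniform approach to rank reduction

### 3.1. The selection criterion

Fix $u\ge1$, and take $c_0\ge1$ from Theorem 3.2.2 below. Put
$$\phi(a,b)=a^2+a\log(ep)+b\log(eq),\qquad \tau(a,b)^2=c_0\sigma^2\{\phi(a,b)+u\}.$$
With $J$ and $I$ ranging over nonempty sets of predictors and responses, estimate the rank by
$$\hat r=\max_{J,I}\ \#\{i:d_i(P_JY_I)>\tau(|J|,|I|)\}. \tag{2}$$

Call $B$ feasible if $\|P_J(Y-XB)_I\|\le\tau(|J|,|I|)$ for all $J,I$. Any least squares solution is feasible. Let $\tilde B$ be a feasible matrix minimizing $\phi(a,b)$, where $a$ and $b$ count its nonzero rows and columns. Set $\hat C=\tilde B\Pi$, where $\Pi$ projects onto the first $\hat r$ right singular vectors of $X\tilde B$.

These rules combine the thresholding of Bunea et al. (2011) with a constraint in the style of Candès and Tao (2007). They need $\sigma$ and $K$, but not $r^*$, $s$ or $\ell$.

### 3.2. Theoretical properties

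Turán's inequality says that a sum of $k$ sinusoids grows by at most a factor $e^{ck}$ when the observation window is tripled, whatever the frequencies (Turán 1984; Nazarov 1993). A stationary process may have infinitely many frequencies. Nevertheless, the linear span of $k$ such series behaves in the same way. The proofs are collected in the appendix.

**Theorem 3.2.1.** *Suppose C1 holds. Fix $J$ with $|J|=k\ge1$, an integer $j\ge k$, and $n\ge48j$. With probability at least $1-e^{-j^2}$,*
$$\sum_{t=1-n}^{2n}(\beta^\top x_{t,J})^2\le e^{c_1j}\sum_{t=1}^{n}(\beta^\top x_{t,J})^2\quad\text{for all }\beta\in\mathbb R^k. \tag{3}$$

The vector $\beta$ may depend on the data, and may make the right side arbitrarily small relative to the population variance in that direction. The theorem lets the unobserved past serve as the regularizer in a self-normalized bound.

**Theorem 3.2.2.** *Suppose C1 and C2 hold, and let $n\ge1$ and $u\ge1$. For fixed $J,I$, with probability at least $1-e^{-u}$,*
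$$\|P_JE_I\|^2\le c\sigma^2(|J|^2+|I|+u).$$
*Consequently, for a suitable $c_0$, with probability at least $1-e^{-u}$,*
$$\|P_JE_I\|\le\tau(|J|,|I|)\quad\text{for all }J,I. \tag{4}$$

**Theorem 3.2.3.** *Suppose C1 and C2 hold, and write $\tau=\tau(s,\ell)$. On the event (4):*

*a. $\hat r\le r^*$, with equality if $r^*=0$ or $d_{r^*}(XC)>2\tau$.*

*b. $\|X(\hat C-C)\|\le10\tau$ and $\|X(\hat C-C)\|_F\le10\sqrt{2r^*}\,\tau$.*

The last bound charges the search once per layer. To charge it only once, suppose that $s\le p$, $\ell\le q$ and a rank bound $r\ge\max(r^*,1)$ are given. Suppose also that a presample $(X_0,Y_0)$ is observed at times $1-n,\dots,0$. Compute $\hat C_0$ from the presample as in section 3.1, and put
$$R=10\sqrt{2r}\,\tau(s,\ell),\qquad j=s+\lceil\sqrt u\rceil.$$

Call a set $J$ of size $s$ regular if $\|X_J\beta\|^2\le e^{c_1j}\|X_{0,J}\beta\|^2$ for all $\beta$. Let $\mathcal B$ consist of the matrices $B$ of rank at most $r$ that have at most $\ell$ nonzero columns, have their nonzero rows in a regular set, and satisfy $\|X_0(B-\hat C_0)\|_F\le R$. Let $\check C$ minimize $\|Y-XB\|_F^2$ over $\mathcal B$ to within $\sigma^2$, with $\check C=0$ if $\mathcal B$ is empty.

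**Theorem 3.2.4.** *Suppose C1 and C2 hold, $r\le\min(s,\ell)$ and $n\ge48j$. With probability at least $1-4e^{-u}$,*
$$\|X(\check C-C)\|_F^2\le c\sigma^2\{r(s^2+\ell)+s\log(ep)+\ell\log(eq)+rs\sqrt u+u\}.$$

### 3.3. Optimality

Let $\mathcal P(r,s,\ell)$ be the class of models in section 2 for which $r^*\le r$, condition C2 holds, and $(x_t,y_t)$ is a centered stationary ergodic Gaussian process.

**Theorem 3.3.1.** *Suppose $1\le r\le\min(s,\ell)$, $s\le p$, $\ell\le q^{1/3}$ and $\phi=\phi(s,\ell)\le n$. There is a universal $c_*>0$ such that the following hold for all procedures, including those that use the presample.*

*a. For every rank estimator $\bar r$, some model in $\mathcal P(1,s,\ell)$ satisfies either $C=0$ and $\mathbb P(\bar r\ne0)\ge1/3$, or*
$$\mathbb P\{\bar r=0,\ d_1(XC)^2\ge c_*\sigma^2\phi\}\ge1/3.$$

*b. For every estimator $\bar C$, some model in $\mathcal P(1,s,\ell)$ satisfies*
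$$\mathbb P\{\|X(\bar C-C)\|^2\ge c_*\sigma^2\phi\}\ge1/3.$$

*c. For every estimator $\bar C$, some model in $\mathcal P(r,s,\ell)$ satisfies*
$$\mathbb P\big[\|X(\bar C-C)\|_F^2\ge c_*\sigma^2\{r(s^2+\ell)+\phi\}\big]\ge1/3.$$

Thus, at a fixed confidence level and in this range, the rank threshold and spectral bound of Theorem 3.2.3 are sharp up to constants. So is the Frobenius bound of Theorem 3.2.4.

The square arises because $s$ persistent predictors can imitate all polynomial trends of degree of order $s$. Modulo such trends, a filter of past noise can be made indistinguishable from a filter of future noise. Forward filters play a similar role in explosive autoregressions (Phillips and Magdalinos 2013). Our construction also uses the Blaschke factors familiar from nonfundamental representations (Lippi and Reichlin 1994).

## 4. Reduced-rank VAR modeling

The results of section 3.2 apply to a stationary VAR($h$) model with innovations as in C1, on taking $p=qh$. For $h=1$ they also give recovery of the sparse singular value decomposition, with no assumption on the design.

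Let $y_t=C^\top y_{t-1}+\Sigma^{1/2}\varepsilon_t$ be stationary, where $C\ne0$ has spectral radius less than one. Let the entries of all the $\varepsilon_t$ be independent and as in C1, and let $\kappa I\preceq\Sigma\preceq(\sigma/K)^2I$ with $\kappa>0$. Put $g=\min_{i\le r^*}\{d_i(C)-d_{i+1}(C)\}$, with $d_{r^*+1}(C)=0$.

**Corollary 4.1.** *In this model, suppose $n\ge c(\sigma^2/\kappa)\{\phi(s,\ell)+u\}$ for a sufficiently large $c$. Put $\epsilon_n=20\tau(s,\ell)/\sqrt{\kappa n}$. With probability at least $1-3e^{-u}$:*

*a. $\|\hat C-C\|\le\epsilon_n$, and $\hat r=r^*$ if $d_{r^*}(C)>\epsilon_n$.*

*b. Suppose that all nonzero entries of the first $r^*$ left and right singular vectors of $C$ have magnitude at least $b$, and that $gb>8\epsilon_n$. Then thresholding the singular vectors of $\hat C$ at $b/2$ recovers both supports of every layer.*

Neither $\|C\|$ nor the distance of its eigenvalues from the unit circle enters these conditions.

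## 5. Discussion

For stationary linear processes satisfying C1, high-dimensional rank determination needs no quantitative assumption on dependence. Its worst-case price is the square of the number of active predictors.

Several questions remain. Our estimators search over subsets, and we make no claim about polynomial-time computation. We do not know whether the presample can be removed from Theorem 3.2.4 when the rank diverges. The lower bounds concern regression on stationary predictors, so the smaller class of VAR(1) models may admit better rates than Corollary 4.1 gives. Discrete and heavy-tailed innovations are not covered.

## Appendix: Proofs

**Lemma A.1.** *Let $X$ be a centered Gaussian $M\times k$ matrix with $M\ge k$, and let $D=\det(X^\top X)^{1/2}$. Then $(\mathbb ED^2)^{1/2}\le3^k\,\mathbb ED$. If $D'$ is defined from a centered Gaussian $X'$ with $\operatorname{Cov}(\operatorname{vec}X)\preceq\operatorname{Cov}(\operatorname{vec}X')$, then $\mathbb ED\le(6k)^k\,\mathbb ED'$.*

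*Proof.* By Cauchy–Binet, $D^2$ is the sum of the squared $k\times k$ minors. A Gaussian polynomial $F$ of degree $k$ satisfies $\|F\|_{L^4}\le3^{k/2}\|F\|_{L^2}$ (Janson 1997, Theorem 5.10). Minkowski's inequality gives $\|D\|_{L^4}^2\le3^k\|D\|_{L^2}^2$. The first claim follows from Hölder's inequality $\|D\|_{L^2}^3\le\|D\|_{L^1}\|D\|_{L^4}^2$.

Write a minor as $F(S^{1/2}z)$, where $z\sim N(0,I_{k^2})$ and $F$ is homogeneous of degree $k$. The quantity $m(S)=\max_{\|h\|\le1}|F(S^{1/2}h)|$ increases with $S$, and
$$m(S)^2\le\mathbb EF(S^{1/2}z)^2\le m(S)^2\,\mathbb E\|z\|^{2k}\le(3k^2)^km(S)^2.$$
For the first inequality, condition on the part of $z$ orthogonal to a maximizing unit vector. What remains is a polynomial in one standard normal variable with leading coefficient $\pm m(S)$. Its second moment is at least $k!\,m(S)^2$.

Summing over minors gives $\mathbb ED^2\le(3k^2)^k\mathbb ED'^2$. Now apply the first claim to $D'$. ∎

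**Proof of Theorem 3.2.1.** Drop the subscript $J$. Adding a small independent Gaussian white noise to $x_t$ preserves C1, and (3) is preserved under limits. By Fatou's lemma, we may assume that every finite section of the process has a nonsingular covariance.

Put $M=6j$. In Steps 1–3, let $X=(x_1,\dots,x_M)^\top$ and $V=X^\top X$. Fix $M<t\le6M$, and let $H=x_t^\top V^{-1}x_t$. In Steps 1 and 2 the process is Gaussian.

*Step 1: a random direction.* Given the process, draw $\beta\sim N(0,V^{-1})$. Put $D=(\det V)^{1/2}$. With respect to $\mathbb P\otimes\text{Lebesgue}$, the joint density is
$$(2\pi)^{-k/2}D\,e^{-\|X\beta\|^2/2}.$$
For deterministic $\beta$, let $\Gamma_\beta=\operatorname{Cov}(X\beta)$, and let $\gamma(\beta)^2$ be its smallest eigenvalue. Let $\mathbb P_\beta$ be the probability measure proportional to $e^{-\|X\beta\|^2/2}d\mathbb P$. Under $\mathbb P_\beta$ the process is centered Gaussian. Its covariance is at most that under $\mathbb P$, and decreases as $\beta$ moves outward along a ray. The marginal density of $\beta$ is
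$$f_0(\beta)=(2\pi)^{-k/2}\det(I+\Gamma_\beta)^{-1/2}\,\mathbb E_\beta D.$$

If $\gamma(\beta)\ge\lambda\ge1$, then $\Gamma_{\beta/\lambda}\succeq I$, so
$$\det(I+\Gamma_\beta)\ge\lambda^{2M}\det\Gamma_{\beta/\lambda}\ge\lambda^{2M}2^{-M}\det(I+\Gamma_{\beta/\lambda}).$$
Lemma A.1 gives $\mathbb E_\beta D\le(6k)^k\mathbb E_{\beta/\lambda}D$. Hence $f_0(\beta)\le2^{M/2}(6k)^k\lambda^{-M}f_0(\beta/\lambda)$ for these $\beta$. Since $f_0$ integrates to one,
$$\mathbb P\{\gamma(\beta)\ge\lambda\}\le2^{M/2}(6k)^k\lambda^{k-M}.$$
As $M-k\ge4j+1$, we obtain
$$\mathbb E\gamma(\beta)^{4j}\le e^{cM^2}. \tag{5}$$

*Step 2: an approximate recurrence.* Fix $\beta$ and put $f_i=\beta^\top x_i$. Let $\nu$ be the spectral measure of this scalar process under $\mathbb P$. A unit eigenvector for the smallest eigenvalue of $\Gamma_\beta$ is the coefficient vector of a real polynomial $a$, of degree less than $M$, with $\int|a|^2d\nu=\gamma(\beta)^2$.

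Reflect the roots of $a$ that lie outside the unit circle into the disc. This gives a real polynomial $b(z)=\prod_{i=1}^M(1-z_iz)$, with all $|z_i|\le1$ and some $z_i$ possibly zero, such that $|a|=\mu|b|$ on the circle for a constant $\mu$. Since $\max|a|\ge1$ and $\max|b|\le2^M$ on the circle, $\mu\ge2^{-M}$. With $L$ the lag operator, $\rho_i=b(L)f_i$ therefore has variance at most $4^M\gamma(\beta)^2$ under $\mathbb P$. The same bound holds under $\mathbb P_\beta$.

The coefficients of $b$ have absolute sum at most $2^M$. The $i$th coefficient of $1/b$ has magnitude at most $\binom{i+M-1}{i}\le2^{i+M}$. Apply $b(L)$ and then its inverse to the sequence $f_i1\{i\ge1\}$. This gives
$$|f_t|\le2^{7M}\Big(M2^M\|X\beta\|+\sum_{M<i\le t}|\rho_i|\Big). \tag{6}$$

The conditional law of the process given $\beta$ is $D\,d\mathbb P_\beta/\mathbb E_\beta D$. By Cauchy–Schwarz and Lemma A.1,
$$\mathbb E(\rho_i^{4j}\mid\beta)\le3^k(\mathbb E_\beta\rho_i^{8j})^{1/2}\le e^{cM^2}\gamma(\beta)^{4j}.$$
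Under the joint law, $\|X\beta\|^2\sim\chi_k^2$. Thus (5) and (6) give $\mathbb Ef_t^{4j}\le e^{cM^2}$. Given the process, $f_t\sim N(0,H)$. Consequently $\mathbb EH^{2j}\le e^{cM^2}$.

*Step 3: general innovations.* Let $Z\in\mathbb R^N$, with $N=(M+1)k$, be the vector $(x_1,\dots,x_M,x_t)$ standardized to have identity covariance. By Rudelson and Vershynin (2015, Theorem 1.1), an $N$-dimensional orthogonal projection of independent variables with densities at most $K$ has density at most $(cK)^N$. Apply this to a long finite part of the series in C1, whose remainder is independent of it. The density $f_Z$ is then at most $c^N$.

Sub-Gaussianity gives $\mathbb Ee^{\|Z\|^2/(4K^2)}\le2^{N/2}$. If $f_G$ is the $N(0,2K^2I)$ density, it follows that $\int f_Z^2/f_G\le c^N$. Multiplying $Z$ by a positive scalar does not change $H$. So Step 2, for the Gaussian process with the same autocovariances, yields
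$$\mathbb EH^j\le\Big(\int H^{2j}f_G\Big)^{1/2}\Big(\int f_Z^2/f_G\Big)^{1/2}\le e^{cM^2}.$$
That is, $\|H\|_{L^j}\le e^{cj}$.

*Step 4: long windows.* Now let $V=\sum_{i=1}^nx_ix_i^\top$ and fix $n<t\le2n$. Since $n\ge8M$, the number $N_0$ of integers $d\in[n/(4M),n/(2M)]$ is at least $n/(8M)$. For each such $d$, let $T_d$ consist of the $M$ largest elements of $t+d\mathbb Z$ not exceeding $n$. Then $T_d\subset[1,n]$, and $t$ has index at most $6M$ in the progression that starts with $T_d$.

The subsampled process satisfies C1. By Step 3,
$$x_t=\sum_{i\in T_d}w_i^{(d)}x_i,\qquad\big\|\,\|w^{(d)}\|^2\,\big\|_{L^j}\le e^{cj},$$
where $w^{(d)}$ is the solution of minimum norm. Each $i$ belongs to at most $6M$ of the sets $T_d$, because $(t-i)/d$ is an integer in $[1,6M]$. Averaging the representations gives
$$x_t^\top V^{-1}x_t\le\frac{6M}{N_0^2}\sum_d\|w^{(d)}\|^2,\qquad\text{so}\qquad\|x_t^\top V^{-1}x_t\|_{L^j}\le\frac{e^{cj}}n.$$

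Time reversal gives the same bound for $1-n\le t\le0$. The sum of these $2n$ quantities has $L^j$ norm at most $e^{cj}$. By Markov's inequality it exceeds $e^{(c+1)j}$ with probability at most $e^{-j^2}$. Finally, $(\beta^\top x_t)^2\le(\beta^\top V\beta)(x_t^\top V^{-1}x_t)$, which proves (3). ∎

**Proof of Theorem 3.2.2.** The quantity $\|P_JE_I\|=\sup_{X_J\beta\ne0}\|E_I^\top X_J\beta\|/\|X_J\beta\|$ is lower semicontinuous in $X_J$. We may therefore assume nonsingularity as before, including the added noise in every $\mathcal F_t$. Put $k=|J|$ and $j=k+\lceil\sqrt{u+2}\rceil$.

Suppose first that $n<48j$. By C2, $a^\top E_Iv$ is $\sigma$-sub-Gaussian for fixed unit vectors $a,v$. Nets of the two spheres give $\|E_I\|^2\le c\sigma^2(n+|I|+u)$ with probability at least $1-e^{-u}$, which suffices.

Otherwise, put $V=X_J^\top X_J$ and $\Lambda=e^{-c_1j}\sum_{t=1-n}^0x_{t,J}x_{t,J}^\top$. Apply Theorem 3.2.1 to both windows. With probability at least $1-2e^{-j^2}\ge1-e^{-u}/2$,
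$$\Lambda\preceq V\preceq e^{2c_1j}\Lambda. \tag{7}$$

The matrix $\Lambda$ is positive definite and $\mathcal F_0$-measurable. Fix a unit vector $v$ and put $S=X_J^\top E_Iv$. Applied conditionally on $\mathcal F_0$, Theorem 1 of Abbasi-Yadkori et al. (2011) states that, with probability at least $1-\delta$,
$$S^\top(V+\Lambda)^{-1}S\le\sigma^2\Big\{\log\frac{\det(V+\Lambda)}{\det\Lambda}+2\log\frac1\delta\Big\}.$$
On (7), the left side is at least $\|P_JE_Iv\|^2/2$, and the log-determinant ratio is at most $ckj\le c(k^2+u)$. Take $\delta=5^{-|I|}e^{-u}/2$ and a union bound over a $1/2$-net of the sphere. This proves the first claim.

For (4), replace $u$ by $u+|J|\log(2p)+|I|\log(2q)$ and use $\sum_{J\ne\emptyset}(2p)^{-|J|}<1$, with the analogous bound for $I$. ∎

**Proof of Theorem 3.2.3.** If $C=0$, then $\hat r=0$ and $\hat C=0$. Assume $C\neq0$. Every matrix $P_JXC_I$ has rank at most $r^*$, so Weyl's inequality gives $\hat r\le r^*$. Taking the true supports in (2) gives $d_{\hat r+1}(XC)\le2\tau$. This proves (a).

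The matrix $C$ is feasible, so the value of $\phi$ at $\tilde B$ is at most $\phi(s,\ell)$. Let $J,I$ be the unions of the row and column supports of $C$ and $\tilde B$. Then $\phi(|J|,|I|)\le4\phi(s,\ell)$, and feasibility of both matrices gives
$$\|X(\tilde B-C)\|\le2\tau(|J|,|I|)\le4\tau.$$
Hence $\|X(\tilde B-\hat C)\|=d_{\hat r+1}(X\tilde B)\le6\tau$. Since $\operatorname{rank}(\hat C-C)\le2r^*$, (b) follows. ∎

**Proof of Theorem 3.2.4.** Apply Theorem 3.2.3 to the presample. Apply Theorem 3.2.1, on the presample window, to a fixed set of size $s$ containing the active predictors. With probability at least $1-3e^{-u}$, both $C\in\mathcal B$ and (4) hold. Then $\Delta=\check C-C$ satisfies
$$\|X_0\Delta\|_F\le2R,\qquad\|X\Delta\|_F^2\le2\langle E,X\Delta\rangle+\sigma^2. \tag{8}$$

Let $W_1\in\mathbb R^{q\times r}$ contain the first $r^*$ right singular vectors of $C$, padded with zero columns. Extend it to $W=(W_1,W_2)\in\mathbb R^{q\times2r}$, whose nonzero columns form an orthonormal basis of the sum of the row spaces of $C$ and $\check C$. The nonzero rows of $W$ lie in a set $I$ of size $\min(2\ell,q)$. Then
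$$\Delta=AW^\top,\qquad A=\check CW-(CW_1,0),\qquad\|XA\|_F=\|X\Delta\|_F.$$
For some regular $J$, the matrix $A$ belongs to
$$\mathcal A_J=\{A'=G-(CW_1,0):\ G\text{ vanishes outside the rows }J,\ \|X_0A'\|_F\le2R\}.$$

Put $\eta=\sigma^2/R\le\sigma$. For every $J$ of size $s$, regular or not, choose an $\mathcal F_0$-measurable net of $\mathcal A_J$ with mesh $\eta e^{-c_1j}$ in the seminorm $\|X_0\cdot\|_F$. It needs at most $(5e^{c_1j}R^2/\sigma^2)^{2rs}$ points. For every $I$, choose a $1/2$-net of the spectral unit ball of $q\times2r$ matrices supported on the rows $I$. It needs at most $5^{4r\ell}$ points.

For net points $A',W'$, condition C2 gives
$$\mathbb E\big[\exp\{\lambda\langle E,XA'W'^\top\rangle-\lambda^2\sigma^2\|XA'\|_F^2/2\}\mid\mathcal F_0\big]\le1.$$
Take $\lambda=1/(16\sigma^2)$ and a union bound. Then pass from the net of $W'$ to the ball, which costs a factor 2. With probability at least $1-e^{-u}$, every net point $A'$ satisfies
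$$\langle E,XA'W^\top\rangle\le\|XA'\|_F^2/16+32\sigma^2H,$$
where
$$H=u+s\log p+2\ell\log q+4r\ell\log5+2rs\{c_1j+\log(5R^2/\sigma^2)\}.$$

Choose $A'$ nearest to $A$. Their difference is supported on the regular set $J$, so $\|X(A-A')\|_F\le\eta$. By (4),
$$|\langle E,X(A-A')W^\top\rangle|\le\sqrt{2r}\,\tau(s,2\ell)\,\eta\le\sigma^2.$$
Substitution in (8) gives $\|X\Delta\|_F^2\le c\sigma^2H$. Finally, $\log x\le x$ implies
$$rs\log(5R^2/\sigma^2)\le rs\log(cr^2s)+\phi(s,\ell)+u\le crs^2+\phi(s,\ell)+u.$$
This gives the stated bound. ∎

**Lemma A.2.** *There are universal constants $s_0,c'>0$ with the following property. Let $s_0\le s\le\sqrt n$ and $1\le r\le s/2$. There are two priors on centered stationary ergodic Gaussian models, with at most $s$ predictors and $r$ responses, that satisfy C2 with $\sigma=1$. Under the first, $C=0$. Under the second, every model has rank $r$ and $\mathbb E\|XC\|_F^2\ge c'rs^2$. The two mixture laws of $2n$ consecutive observations are within $0.1$ in total variation.*

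*Proof.* Put $N=2n$, $m=\lfloor s/1204\rfloor$ and $M=301m$. Take $s_0$ large enough that $m\ge40$. Label the observation times $1,\dots,N$. We first treat one response.

*Step 1: a white noise with a predictable part.* For $1\le i\le m$, let $\alpha_i=10(m+i)/N$ and $a_i=1-\alpha_i\in[1/2,1)$. Put $b=a_1$ and
$$\Phi_1(z)=\prod_{i=1}^m\frac{a_i-z}{1-a_iz},\qquad\Phi_2(z)=\frac{b-z}{1-bz},\qquad\Phi_3=1,\qquad\Psi_l=1-\Phi_l(0)\Phi_l.$$
Let $\chi_1,\chi_2,\chi_3$ be independent standard Gaussian white noises. Since $\Phi_l(z)\Phi_l(1/z)=1$, the processes $\nu_l=\Phi_l(L^{-1})\chi_l$ are also independent standard white noises, and $\chi_l=\Phi_l(L)\nu_l$. Define
$$\xi_t=3^{-1/2}\sum_l\chi_{l,t},\qquad e_t=3^{-1/2}\sum_l\Phi_l(0)\nu_{l,t},\qquad\mu_t=\xi_t-e_t.$$
Then $\mu_t$ depends only on the $\nu_{l,t'}$ with $t'<t$, and $\operatorname{Var}(e_t)\le1$. Since $\Phi_1(0)\le e^{-10m^2/N}$ and $m^2\le N$,
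$$\operatorname{Var}(\mu_t)\ge\{1-\Phi_1(0)^2\}/3\ge m^2/(4N). \tag{9}$$

We also have $\mu_t=3^{-1/2}\sum_l\Psi_l(L^{-1})\chi_{l,t}$, with $\Psi_2=(1-b^2)/(1-bz)$ and $\Psi_3=0$. The function $\Psi_1$ vanishes at infinity. In its partial fraction expansion, the coefficient of $(1-a_iz)^{-1}$ has magnitude at most
$$(1-a_i^2)\prod_{l\ne i}\frac{1-a_ia_l}{|a_i-a_l|}\le\frac{40m}N\,\frac{(4m)^{m-1}}{(i-1)!\,(m-i)!}.$$
These bounds sum to at most $5m(8e)^m/N$. Thus $(\Psi_1+\Psi_2)/3=\sum_i\kappa_i/(1-a_iz)$ with $\sum_i|\kappa_i|\le e^{4m}/N$.

Express $(\chi_1,\chi_2,\chi_3)$ in the orthonormal basis proportional to $(1,1,1)$, $(0,1,-1)$ and $(2,-1,-1)$. This gives
$$\mu_t=\sum_i\kappa_i\sum_{h\ge0}a_i^h\xi_{t+h}+\eta_t,$$
where $\eta$ is stationary and independent of $\xi$. It is the sum of two independent Gaussian processes, one of which is $6^{-1/2}\Psi_2(L^{-1})$ applied to standard white noise. That component is an AR(1) process. Hence $\Xi=\operatorname{Cov}(\eta_1,\dots,\eta_N)$ satisfies
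$$v^\top\Xi^{-1}v\le\|v\|_*^2:=\frac6{(1-b^2)^2}\sum_{t<N}(v_t-bv_{t+1})^2+\frac{6v_N^2}{1-b^2}. \tag{10}$$

*Step 2: polynomial approximation.* Write
$$T_{i,M}(h)=\sum_{l<M}\binom hl(-\alpha_i)^l,\qquad\delta_{i,M}(h)=a_i^h-T_{i,M}(h),\qquad\epsilon=e^{-10m}.$$
For integers $0\le h\le2N$ and $M'\in\{M-1,M\}$, Taylor's theorem gives $|\delta_{i,M'}(h)|\le(40em/M')^{M'}\le\epsilon$. Moreover,
$$\delta_{i,M}(0)=0,\qquad\delta_{i,M}(h+1)-\delta_{i,M}(h)=-\alpha_i\delta_{i,M-1}(h),\qquad\sum_{h\ge N}a_i^{2h}\le N\epsilon^2.$$
For $1\le t\le N$, define
$$\zeta_{i,t}=\sum_{h\ge0}a_i^h\xi_{t+h}-\sum_{t'=t}^{2N}T_{i,M}(t'-t)\xi_{t'}.$$
The preceding facts give $\mathbb E\zeta_{i,t}^2\le3N\epsilon^2$ and $\mathbb E(\zeta_{i,t}-\zeta_{i,t+1})^2\le3N\alpha_i^2\epsilon^2$. Since $\alpha_i\le20m/N$ and $1-b^2\ge10m/N$, we get $\mathbb E\|\zeta_i\|_*^2\le(18N\epsilon)^2$. Therefore $\zeta=\sum_i\kappa_i\zeta_i$ satisfies
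$$\mathbb E\|\zeta\|_*\le18e^{-6m}. \tag{11}$$

*Step 3: a causal imitation.* Let $Q=\sum_i\kappa_iT_{i,M}$, a polynomial of degree less than $M$. For $0<\rho<1$, define the stationary process
$$\mu_t^0=-\sum_{h\ge1}\rho^hQ(-h)\xi_{t-h}+\eta_t.$$
On the window, $D_t=\mu_t-\mu_t^0$ depends only on $\xi$ and equals
$$\sum_{t'=1}^{2N}Q(t'-t)\xi_{t'}+\zeta_t+\sum_{t'=1}^{t-1}(\rho^{t-t'}-1)Q(t'-t)\xi_{t'}+\sum_{t'\le0}\rho^{t-t'}Q(t'-t)\xi_{t'}.$$
The first term lies in the space $\mathcal Q\subset\mathbb R^N$ of polynomials in $t$ of degree less than $M$. The third tends to zero in $L^2$ as $\rho\uparrow1$.

For the fourth, let $\nabla$ be the forward difference in $h$. Then
$$\nabla^M\{\rho^hQ(-h)\}=\rho^h\{\rho\nabla-(1-\rho)\}^MQ(-h).$$
This is a bounded combination of terms $(1-\rho)^i\rho^hQ_i(h)$, with $1\le i\le M$ and $\deg Q_i<i$. Each term has sum of squares $O(1-\rho)$ over $h\ge1$. The $M$th differences of the fourth term thus tend to zero in $L^2$, and so does its distance from $\mathcal Q$. By (11),
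$$\limsup_{\rho\uparrow1}\mathbb E\operatorname{dist}_*(D,\mathcal Q)\le18e^{-6m}. \tag{12}$$

*Step 4: hiding the polynomial.* Let $O$ be block diagonal, with planar rotations through $\vartheta,2\vartheta,\dots,M\vartheta$. For $0<\varrho<1$, let $g_t\in\mathbb R^{2M}$ be the stationary solution of
$$g_t=\varrho Og_{t-1}+(1-\varrho^2)^{1/2}z_t,$$
where $z$ is an independent standard Gaussian white noise. As $\varrho\uparrow1$, the matrix $G=(g_1,\dots,g_N)^\top$ converges in law. The column space of the limit is almost surely spanned by $\cos(l\vartheta t)$ and $\sin(l\vartheta t)$, $1\le l\le M$. These spaces approximate every element of $\mathcal Q$ as $\vartheta\downarrow0$, because
$$\operatorname{Re}\big[e^{\mathrm i\vartheta t}\{(e^{\mathrm i\vartheta t}-1)/(\mathrm i\vartheta)\}^l\big]\to t^l,\qquad 0\le l<M.$$

Under both priors, draw a parameter $\gamma\sim N(0,\omega^2I)$ and set $y_t=\xi_t$ and $x_t=(w_t,g_t^\top)^\top$.

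- Under the first, $w_t=\mu_t^0+\gamma^\top g_t$. Let $\mathcal F_t$ be generated by $\xi$ up to time $t$ and the whole paths of $\eta$ and $g$. Then C2 holds with $C=0$.
- Under the second, $w_t=\mu_t+\gamma^\top g_t$. Let $\mathcal F_t$ be generated by the $\nu_l$ up to time $t$ and the whole path of $g$. Then $y_t=w_t-\gamma^\top g_t+e_t$, and C2 holds with $C^\top x_t=\mu_t$.

For fixed $\gamma$, both processes are moving averages of Gaussian white noise, so they are stationary and ergodic.

Given the paths of $\xi$ and $g$, the two mixture laws of $(w_1,\dots,w_N)$ are Gaussian. They have common covariance $\Xi+\omega^2GG^\top$ and mean difference $D$. By (10), their total variation distance is at most
$$\min\Big[1,\ \tfrac12\inf_v\{\|D-Gv\|_*^2+\|v\|^2/\omega^2\}^{1/2}\Big].$$
Take expectations, and let successively $\varrho\uparrow1$, $\omega\uparrow\infty$, $\vartheta\downarrow0$ and $\rho\uparrow1$. The displayed function is bounded and continuous in $G$. By (12), the four parameters can be fixed so that its expectation is at most $10e^{-6m}$.

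For $r$ responses, take $r$ independent copies of $(\chi_1,\chi_2,\chi_3,\gamma)$ and one common process $g$. There are $r+2M\le s$ predictors. The total variation distance is at most $10re^{-6m}$, which is below $0.1$ for large $s_0$. The signal bound follows from (9). ∎

**Proof of Theorem 3.3.1.** Rescale so that $\sigma=1$, and fill unused predictors and responses with independent white noises. A nonzero, nonnegative quadratic form $S$ in centered Gaussian variables satisfies $\mathbb Ee^{-\lambda S}\le(1+2\lambda\mathbb ES)^{-1/2}$. Taking $\lambda=150/\mathbb ES$ gives
$$\mathbb P(S\le\mathbb ES/300)\le(e/300)^{1/2}<0.1. \tag{13}$$

Suppose two priors give mixtures $\mathbb P_0,\mathbb P_1$ within $0.1$ in total variation. Suppose that $C=0$ under the first and that $\mathbb E\|XC\|_F^2\ge300\delta^2$ for every model of the second. By (13), every observable event $\mathcal E$ satisfies
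$$\mathbb P_0(\mathcal E)+\mathbb P_1(\mathcal E^c,\ \|XC\|_F\ge\delta)\ge0.8.$$
Take $\mathcal E=\{\bar r\ne0\}$, or the event that the relevant norm of $X\bar C$ is at least $\delta/2$. When the second prior has rank one, this gives (a), (b) and (c) at a level of order $\delta^2$. For higher rank it gives (c). It now suffices to treat each term of the rates separately.

*The terms $s^2$ and $rs^2$.* For $s\ge s_0$, use Lemma A.2 with rank one and with rank $\min(r,\lfloor s/2\rfloor)$. For $s<s_0$, both terms are bounded by a constant, and hence by a multiple of $\ell\log(eq)$.

*The terms $s\log(ep)$ and $\ell\log(eq)$.* We use the standard second moment argument, as in Verzelen (2012). If $s>p^{1/3}$, then $s\log(ep)\le3s^2$, so assume $s\le p^{1/3}$.

Let $(x_t,y_t)$ be i.i.d. Gaussian with identity marginal covariances and cross-covariance $C=\theta av^\top$. Here $v$ is the first coordinate vector, and $a$ is the normalized indicator of a uniformly random set of size $s$. Let $H$ be the overlap of two independent such sets. For $\theta^2\le1/4$, Gaussian integration and the binomial bound on the hypergeometric moment generating function show that the divergence from the model $C=0$ satisfies
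$$1+\chi^2=\mathbb E(1-\theta^2H/s)^{-2n}\le\exp\{(s^2/p)(e^{4n\theta^2/s}-1)\}.$$
Choose $4n\theta^2=c''s\log(ep)$, which is allowed for $c''\le1$ because $\phi\le n$. The exponent is at most $p^{-1/3}\{(ep)^{c''}-1\}$. For a small universal $c''$, this is below $0.01$ for every $p$. The total variation distance is then below $0.1$, and $\mathbb E\|XC\|_F^2=n\theta^2$. Exchanging the roles of $a$ and $v$ gives the term $\ell\log(eq)$.

*The term $r\ell$.* For bounded $n$, the rank $r$ is bounded and the term is already covered. Otherwise, take i.i.d. standard Gaussian predictors and errors, independent of each other. Give a fixed $r\times\ell$ block of $C$, with row set $J$, independent $N(0,1/n)$ entries.

Since $r\le\sqrt n$, with probability at least $0.9$ we have $X_J^\top X_J\succeq(n/4)I$, while the corresponding Gram matrix of all $2n$ observations is at most $8nI$. On this event the posterior columns of the block are independent Gaussian vectors with covariance at least $I/(9n)$. By Anderson's inequality, the posterior loss of any estimator is stochastically at least $\chi^2_{r\ell}/36$. Apply (13). ∎

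**Proof of Corollary 4.1.** Write $X_J=F+W$, where the $t$th rows of $F$ and $W$ are $(C^\top y_{t-2})_J^\top$ and $(e_{t-1})_J^\top$. Let $P_F$ project onto the column space of $F$. For every unit vector $\beta$,
$$\|X_J\beta\|\ge\|(I-P_F)W\beta\|\ge\|W\beta\|-\|P_FW\|.$$

Put $u_J=u+|J|\log(2q)$. Theorem 3.2.2, with the filtration shifted by one period, gives $\|P_FW\|\le c\sigma(|J|^2+u_J)^{1/2}$. The standardized rows of $W$ are independent, isotropic and $K$-sub-Gaussian. By Vershynin (2018, Theorem 4.6.1),
$$\min_{\|\beta\|=1}\|W\beta\|\ge\sqrt\kappa\,\{\sqrt n-c(|J|+u_J)^{1/2}\}.$$
Each of these two bounds fails with probability at most $e^{-u_J}$. Hence, with probability at least $1-2e^{-u}$,
$$\min_{\|\beta\|=1}\|X_J\beta\|\ge\sqrt{\kappa n}/2\quad\text{whenever }|J|^2+|J|\log(eq)\le4\phi(s,\ell).$$
This covers the union of the row supports of $C$ and $\hat C$, so (a) follows from Theorem 3.2.3.

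For (b), a symmetric perturbation of norm $\epsilon_n$ moves a unit eigenvector with eigengap at least $g$ by at most $2^{3/2}\epsilon_n/g$, up to sign (Yu et al. 2015, Corollary 1). Apply this to the symmetric dilations of $C$ and $\hat C$. Each of the first $r^*$ left and right singular vectors moves by at most $4\epsilon_n/g<b/2$. Also $d_{r^*}(C)\ge g>\epsilon_n$, so $\hat r=r^*$. ∎
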